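# Weak Convexity of Images of Sets under Parabolic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $u'+Au=g(u)$ in a Hilbert space, where $A$ is self-adjoint and nonnegative and $g$ has a bounded Lipschitz derivative on a convex set containing the trajectories. We prove that its time-$T$ mapping takes strongly convex sets onto closed weakly convex sets, although this mapping is in general neither covering nor co-Lipschitz. No smallness of the set, the time or the nonlinearity is required. The estimate of the radius of weak convexity does not depend on $A$, and it is exact in the limit of a small Lipschitz constant of $g$. For reaction-diffusion systems in $L^2(\mathbb R^d)$ whose reaction term vanishes at zero and has a bounded Lipschitz derivative, we prove weak convexity of the images for $d\le3$. For $d\ge4$ it fails for every scalar equation of this class with $g''(0)\ne0$.

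Keywords: strong convexity, weak convexity, positive reach, the Polyak convexity principle, semilinear parabolic equation, logarithmic convexity, quasi-solution.

2020 Mathematics Subject Classification: 52A05, 49J52, 35K58, 47J06.

## 1. Introduction

A least squares problem $\min_{x\in S}\|y-f(x)\|$ is a problem of projecting $y$ onto the image $f(S)$. For a nonlinear $f$ this image is seldom convex. However, the projection of nearby points is still unique and stable if the image is weakly convex in the sense of Vial [21]. Such sets are also known as sets with positive reach (Federer [11]), proximally smooth sets (Clarke, Stern and Wolenski [7]) and uniformly prox-regular sets (Poliquin, Rockafellar and Thibault [17]).

Two kinds of results on images under $C^{1,1}$ mappings are classical. By the Polyak convexity principle [18], a mapping with surjective derivative takes small balls onto convex sets; see Uderzo [20] for Banach spaces and Reißig [19] for flows of ordinary differential equations. By Federer [11], a bi-Lipschitz mapping preserves positive reach. G. E. Ivanov [13] obtained nonlocal versions of both results in Hilbert spaces, with exact radii. His strong convexity theorem needs a covering mapping, his weak convexity theorem needs a co-Lipschitz one, and his examples show that these assumptions cannot be interchanged.

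The mappings that arise in ill-posed problems have neither property. For them, Chavent [5] and Chavent and Kunisch [6] use the finite curvature condition $\|f''(x)[h,h]\|\le C\|f'(x)h\|^2$. Other authors require the nonlinear remainder to lie in the range of the derivative, see [9, 15]. Both requirements are restrictive. A basic ill-posed mapping is the time-$T$ mapping $\Phi\colon x\mapsto u(T)$ of the semilinear parabolic problem

$$u'+Au=g(u),\qquad u(0)=x. \tag{1}$$

It damps a high frequency exponentially, while the nonlinearity can pass a part of that frequency to low ones, where it survives. So even the finite curvature condition fails in general.

We prove that $\Phi$ nevertheless takes strongly convex sets of any radius onto closed weakly convex sets. Here $A$ is any nonnegative self-adjoint operator, and $g$ has a bounded Lipschitz derivative on a convex set containing the trajectories. This is a result of a third kind: strong convexity of the set gives weak convexity of the image. Ordinary convexity of the set is not sufficient, and the image need not be convex. We estimate the radius independently of $A$ and show that the estimate is exact as the Lipschitz constant of $g$ tends to zero.

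The proof splits the nonlinear remainder into two parts. One behaves as if $\Phi$ were covering, and it is compensated by strong convexity of the set. The other behaves as if $\Phi$ were co-Lipschitz. To obtain the splitting we apply the logarithmic convexity method of Agmon and Nirenberg [1] to the difference of two solutions and, simultaneously, to the adjoint equation.

For reaction-diffusion systems in $L^2$ the nonlinear term is not a $C^{1,1}$ operator, and the answer depends on the dimension. Suppose that the reaction term vanishes at zero and has a bounded Lipschitz derivative. We prove weak convexity of the images on $\mathbb R^d$ for $d\le3$ and on the torus $\mathbb T^d$ for $d\le2$. We disprove it on $\mathbb R^d$ and $\mathbb T^d$, $d\ge4$, for every such scalar equation with $g''(0)\ne0$. The case of $L^2(\mathbb T^3)$ is left open. Nonlinear terms containing derivatives, as in the Navier–Stokes system, are not covered.

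Whenever our positive results apply, the backward problem for (1) has exactly one quasi-solution, in the sense of V. K. Ivanov [14], for all data whose error is below a fixed level. No source condition is needed. Related uniqueness results were obtained by Cox [8] for a regularized problem for the Burgers equation with large observation times, and by Klibanov and Yagola [16], who replace the least squares functional by a Carleman-weighted one. We do not know of an earlier result on weak convexity of $\Phi(S)$ for general nonlinear $g$ and unbounded $A$.

Section 2 contains estimates for linear parabolic equations, and Section 3 collects the facts on strong and weak convexity that we need. In Section 4 we prove a general sufficient condition for weak convexity of the image. We verify it for abstract parabolic flows in Section 5. Section 6 deals with reaction-diffusion equations in $L^2$.

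## 2. Auxiliary notions and results

All Hilbert spaces are real. Fix $T>0$, a Hilbert space $H$ and a nonnegative self-adjoint operator $A$ in $H$. For $s\ge0$ let $H_s=\operatorname{dom}A^{s/2}$, with the norm $\|x\|_s=\|(I+A)^{s/2}x\|$. For nonzero $h$ in $H_1$ and in $H_2$, respectively, put

$$\nu(h)=\frac{\|A^{1/2}h\|^2}{\|h\|^2},\qquad V(h)=\frac{\|Ah-\nu(h)h\|}{\|h\|},$$

and let $V(0)=0$. These are the mean and the standard deviation of the spectral measure of $h/\|h\|$. For $L\ge0$ denote

$$K=\exp\Big(\frac{LT}{2}+\frac{L^2T^2}{16}\Big). \tag{2}$$

Solutions of evolution equations are understood as mild solutions in $C([0,T],H)$. We use the following regularity property [4, Theorem 3.6]. If $h'+Ah=\varphi$ with $\varphi\in L^2(0,T;H)$, then $h(t)\in H_2$ and the equation holds for almost all $t$. Moreover, $h$ and $\|A^{1/2}h\|^2$ are absolutely continuous on $[\delta,T]$ for each $\delta>0$, and $(\|A^{1/2}h\|^2)'=2\langle Ah,h'\rangle$. If $h(0)\in H_1$, one can take $\delta=0$.

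The next lemma is the classical argument of [1, 2], in which we keep the term containing $V$.

**Lemma 2.1.** *Let $h'+Ah=\varphi$ on $[0,T]$, where $\varphi$ is continuous, $\|\varphi(t)\|\le L\|h(t)\|$ and $h(0)\ne0$. Then $h$ does not vanish, and*

$$\|h(t)\|\le K\,\|h(0)\|^{1-t/T}\,\|h(T)\|^{t/T}\,e^{-E(t)}\qquad\forall t\in[0,T], \tag{3}$$

*where*

$$E(t)=2\int_0^T\Gamma(t,\tau)\Big(V(h(\tau))-\frac L2\Big)^2d\tau,\qquad \Gamma(t,\tau)=\frac{\min\{t,\tau\}\,(T-\max\{t,\tau\})}{T}.$$

*Furthermore,*

$$K^{-4}e^{-T\nu(h(0))}\le\frac{\|h(T)\|}{\|h(0)\|}\le K^4e^{-T\nu(h(T))}, \tag{4}$$

*where the left inequality is asserted for $h(0)\in H_1$.*

**Proof.** Write $\nu$, $V$ for $\nu(h(t))$, $V(h(t))$, and let $\omega=\langle\varphi,h\rangle/\|h\|^2$, so that $|\omega|\le L$. Almost everywhere before the first zero of $h$ we have

$$(\ln\|h\|)'=-\nu+\omega. \tag{5}$$

Since $\langle Ah-\nu h,h\rangle=0$, we also have

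$$\nu'=\frac{2\langle Ah-\nu h,\,-Ah+\varphi\rangle}{\|h\|^2}\le-2V^2+2LV=\frac{L^2}2-2\Big(V-\frac L2\Big)^2. \tag{6}$$

So $\nu$ is bounded from above away from $t=0$. By (5), $\ln\|h\|$ cannot tend to $-\infty$, and hence $h$ has no zeros.

Put $\chi(t)=\int_0^t\omega\,d\tau-L^2t^2/4$ and $\psi=\ln\|h\|-\chi$. The function $\psi$ is continuous on $[0,T]$, and $\psi''\ge2(V-L/2)^2$ by (5) and (6). Let $\theta=t/T$. The Green formula on $[\delta,T]$ and monotone convergence as $\delta\to+0$ give

$$(1-\theta)\psi(0)+\theta\psi(T)-\psi(t)=\int_0^T\Gamma(t,\tau)\psi''(\tau)\,d\tau\ge E(t).$$

In addition, $\chi(t)-\theta\chi(T)\le\theta(1-\theta)(2LT+L^2T^2/4)\le\ln K$. These two inequalities yield (3).

By (6) we have $\nu(h(t))\ge\nu(h(T))-L^2(T-t)/2$ and, if $h(0)\in H_1$, also $\nu(h(t))\le\nu(h(0))+L^2t/2$. Integrating (5) we get (4). □

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, let $\beta\in[0,1)$ and $\mu(t)=e^{-E(t)}(1+V(h(t)))^\beta$. There is a constant $C$, depending only on $T$, $L$ and $\beta$, such that*

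$$\int_0^T\mu\,dt\le C,\qquad\int_0^{\delta T}\mu\,dt\le C\delta^{1-\beta}\quad\text{for }\delta=2^{-k},\ k\ge1.$$

**Proof.** Let $\tau=2^{-j}T$ with $j\ge2$, and let $P$ be one of the segments $[\tau,2\tau]$ and $[T-2\tau,T-\tau]$. Then $\Gamma\ge\tau/2$ on $P\times P$. Hence $E\ge M$ on $P$, where $M=\tau\int_P(V-L/2)^2dt$. The Hölder inequality gives $\int_P|V-L/2|^\beta dt\le\tau^{1-\beta}M^{\beta/2}$. Since $(1+V)^\beta\le1+L/2+|V-L/2|^\beta$ and $M^{\beta/2}e^{-M}\le1$, we obtain

$$\int_P\mu\,dt\le(1+L/2)\,\tau+\tau^{1-\beta}.$$

It remains to sum over $j$. □

We define

$$\Lambda(t)=\int_0^1t^\theta\,d\theta,\qquad t>0,$$

so that $\Lambda(t)=(t-1)/\ln t$ for $t\ne1$. The weighted inequality of arithmetic and geometric means gives $t^\theta\le\theta e^{-m(1-\theta)}t+(1-\theta)e^{m\theta}$. Consequently,

$$\Lambda(t)\le\frac tm+\frac{e^m-1-m}{m^2}\qquad\forall t>0,\quad\forall m>0. \tag{7}$$

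## 3. Strongly and weakly convex sets

We follow the terminology of [13]. The closed ball with center $c$ and radius $r$ is $B_r(c)$. For a subset $M$ of a Hilbert space and $y\in M$, the *Fréchet normal cone* $N(y,M)$ consists of all $\ell$ such that $\langle\ell,y'-y\rangle\le o(\|y'-y\|)$ as $y'\to y$ in $M$. For convex $M$ it is the normal cone of convex analysis.

A nonempty set is *strongly convex* with radius $r>0$ if it is the intersection of a nonempty family of closed balls of radius $r$. A closed set $M$ is *weakly convex* with radius $\varrho>0$ if

$$\langle\ell,y'-y\rangle\le\frac{\|\ell\|}{2\varrho}\|y'-y\|^2\qquad\forall y,y'\in M,\quad\forall\ell\in N(y,M). \tag{8}$$

The supremum of such $\varrho$ is denoted by $\mathcal R^-(M)$. Let $\eta(t)=1-\sqrt{1-t^2}$ for $t\in[0,1]$, and note that $\eta(t)\le t^2$.

The following facts are proved in [12]; see also [13, Propositions 3.2 and 3.4].

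**Proposition 3.1.** *If $S$ is strongly convex with radius $r$, then*

$$\langle n,z-x\rangle\le-\frac{\|n\|}{2r}\|z-x\|^2\qquad\forall x,z\in S,\quad\forall n\in N(x,S).$$

**Proposition 3.2.** *A closed set $M$ is weakly convex with radius $\varrho$ if and only if*

$$\operatorname{dist}\Big(\frac{y_1+y_2}2,M\Big)\le\varrho\,\eta\Big(\frac{\|y_1-y_2\|}{2\varrho}\Big)$$

*whenever $y_1,y_2\in M$ and $\|y_1-y_2\|<2\varrho$.*

## 4. Weak convexity of the image

Let $X$ and $Y$ be Hilbert spaces, $S\subset X$ and $R,\varrho>0$. We say that $f\colon S\to Y$ satisfies the *$(R,\varrho)$-condition* if for each $x\in S$ there is a bounded linear operator $D(x)\colon X\to Y$ such that

$$\langle\ell,f(z)-f(x)-D(x)(z-x)\rangle\le\frac{\|D(x)^*\ell\|\,\|z-x\|^2}{2R}+\frac{\|\ell\|\,\|f(z)-f(x)\|^2}{2\varrho} \tag{9}$$

for all $z\in S$ and $\ell\in Y$. If $f$ is Lipschitz continuous, (9) implies that $f(z)-f(x)-D(x)(z-x)=O(\|z-x\|^2)$. So $D(x)$ is a derivative of $f$ relative to $S$.

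**Remark 4.1.** Let $S$ be convex and let the derivative $D$ of $f$ be Lipschitz continuous with constant $\gamma$. If $\|D(x)^*\ell\|\ge\sigma\|\ell\|$, which is the infinitesimal form of the covering property, then the first term in (9) suffices, with $R=\sigma/\gamma$. If $f$ is co-Lipschitz, that is, $\|f(z)-f(x)\|\ge\sigma\|z-x\|$, then the second term suffices, with $\varrho=\sigma^2/\gamma$.

**Lemma 4.2.** *Let $S\subset B_r(c)$ be strongly convex with radius $r$, and let $f$ satisfy the $(R,\varrho)$-condition with $R>r$. For $y\in Y$ and $\alpha\ge0$ put*

$$J_\alpha(x)=\tfrac12\|y-f(x)\|^2+\tfrac\alpha2\|x-c\|^2.$$

*Assume that $x\in S$, $\ell=y-f(x)$ and $D(x)^*\ell=\alpha(x-c)+n+w$ with $n\in N(x,S)$ and $w\in X$. Then, for all $z\in S$,*

$$J_\alpha(z)-J_\alpha(x)\ge\frac\alpha2\Big(1-\frac rR\Big)\|z-x\|^2+\frac12\Big(1-\frac{\|\ell\|}\varrho\Big)\|f(z)-f(x)\|^2-4r\|w\|.$$

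**Proof.** Denote $\xi=z-x$ and $\zeta=f(z)-f(x)$. By (9),

$$\begin{aligned}J_\alpha(z)-J_\alpha(x)&=-\langle\ell,\zeta\rangle+\tfrac12\|\zeta\|^2+\alpha\langle x-c,\xi\rangle+\tfrac\alpha2\|\xi\|^2\\&\ge-\langle n+w,\xi\rangle-\frac{\alpha r+\|n\|+\|w\|}{2R}\|\xi\|^2+\frac\alpha2\|\xi\|^2+\frac12\Big(1-\frac{\|\ell\|}\varrho\Big)\|\zeta\|^2.\end{aligned}$$

The terms containing $n$ have a nonnegative sum by Proposition 3.1. The terms containing $w$ add up to at least $-4r\|w\|$, because $\|\xi\|\le2r$. □

**Theorem 4.3.** *Let $S\subset X$ be strongly convex with radius $r$. Assume that a Lipschitz continuous mapping $f\colon S\to Y$ satisfies the $(R,\varrho)$-condition with $R>r$. Then the following assertions hold.*

(i) *The set $f(S)$ is closed and weakly convex, and $\mathcal R^-(f(S))\ge\varrho$.*

(ii) *If $\operatorname{dist}(y,f(S))<\varrho$, then $\|y-f(\cdot)\|$ attains its minimum on $S$, and $f$ has the same value at all minimizers. Every local minimizer $x$ with $\|y-f(x)\|<\varrho$ is a global one.*

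**Proof.** Choose $c$ with $S\subset B_r(c)$. Fix $y$ with $\delta=\operatorname{dist}(y,f(S))<\varrho$, and let $\alpha>0$ be so small that $\delta_\alpha=(\delta^2+\alpha r^2)^{1/2}<\varrho$. Then $\inf_SJ_\alpha\le\delta_\alpha^2/2$.

By the Ekeland variational principle [10], $J_\alpha$ has a minimizing sequence $\{x_k\}\subset S$ such that $x_k$ minimizes $J_\alpha+\frac1k\|\cdot-x_k\|$ on $S$. Let $\ell_k=y-f(x_k)$. Differentiating along segments we get

$$\langle D(x_k)^*\ell_k-\alpha(x_k-c),z-x_k\rangle\le\tfrac1k\|z-x_k\|\qquad\forall z\in S.$$

By the sum rule for convex subdifferentials, $D(x_k)^*\ell_k=\alpha(x_k-c)+n_k+w_k$ with $n_k\in N(x_k,S)$ and $\|w_k\|\le1/k$. Also $\limsup\|\ell_k\|\le\delta_\alpha<\varrho$. Lemma 4.2 with $x=x_k$ and $z=x_j$ now shows that $\{x_k\}$ is a Cauchy sequence. Its limit $x^\alpha\in S$ minimizes $J_\alpha$, and the same lemma gives, for all $z\in S$,

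$$J_\alpha(z)-J_\alpha(x^\alpha)\ge\frac\alpha2\Big(1-\frac rR\Big)\|z-x^\alpha\|^2+\frac12\Big(1-\frac{\delta_\alpha}\varrho\Big)\|f(z)-f(x^\alpha)\|^2. \tag{10}$$

Let $0<\alpha'<\alpha$. Adding (10) with $z=x^{\alpha'}$ to the inequality $J_{\alpha'}(x^\alpha)-J_{\alpha'}(x^{\alpha'})\ge0$, we obtain

$$(\alpha-\alpha')\big(\|x^{\alpha'}-c\|^2-\|x^\alpha-c\|^2\big)\ge\alpha\Big(1-\frac rR\Big)\|x^{\alpha'}-x^\alpha\|^2.$$

Thus $\|x^\alpha-c\|^2$ is monotone in $\alpha$. Being bounded, it converges as $\alpha\to+0$. The same inequality then shows that $x^\alpha$ converges to some $x^0\in S$. We have $\|y-f(x^0)\|=\delta$, and (10) turns into

$$\|y-f(z)\|^2\ge\delta^2+\Big(1-\frac\delta\varrho\Big)\|f(z)-f(x^0)\|^2\qquad\forall z\in S. \tag{11}$$

This proves the first statement of (ii). A local minimizer $x$ satisfies $D(x)^*(y-f(x))\in N(x,S)$. So the second statement follows from Lemma 4.2 with $\alpha=0$ and $w=0$.

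The case $\delta=0$ shows that $f(S)$ is closed. Now let $y_1,y_2\in f(S)$ with $t=\|y_1-y_2\|/2<\varrho$, and take $y=(y_1+y_2)/2$. Then $\delta\le t<\varrho$. Averaging (11) over $f(z)=y_1$ and $f(z)=y_2$ and using the parallelogram law, we get

$$t^2\ge\delta^2+\Big(1-\frac\delta\varrho\Big)(\delta^2+t^2).$$

Hence either $\delta=0$ or $\delta^2+t^2\ge2\varrho\delta$. In both cases $\delta\le\varrho\,\eta(t/\varrho)$, and Proposition 3.2 yields (i). □

## 5. Images under parabolic flows

Let $S\subset W\subset H$, $g\colon W\to H$, $L\ge0$, $\gamma>0$ and $\beta\in[0,1)$. We use the following assumptions.

**(A1)** The mapping $g$ is Lipschitz continuous with constant $L$. For each $u\in W$ a linear operator $G(u)$ on $H$ with $\|G(u)\|\le L$ is given, and $u\mapsto G(u)^*p$ is continuous for every $p\in H$.

**(A2)** If $u,v\in W$ and $h=v-u\in H_2$, then

$$\|g(v)-g(u)-G(u)h\|\le\frac\gamma2\|h\|^2(1+V(h))^\beta.$$

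**(A3)** For each $x\in S$, problem (1) has a solution $u_x\colon[0,T]\to W$.

Put $\Phi(x)=u_x(T)$. By the Gronwall inequality, $\Phi$ is well defined and Lipschitz continuous with constant $e^{LT}$. By Lemma 2.1 it is injective. For $x\in S$ and $\ell\in H$ let $p$ solve the adjoint problem

$$-p'+Ap=G(u_x(t))^*p,\qquad p(T)=\ell. \tag{12}$$

The formula $\langle\ell,D(x)\xi\rangle=\langle p(0),\xi\rangle$ defines a bounded linear operator $D(x)$ on $H$.

**Lemma 5.1.** *Assume* (A1)–(A3). *Let $x,z\in S$, $x\ne z$, $\ell\ne0$, and*

$$a=\|p(0)\|\,\|z-x\|^2,\qquad b=\|\ell\|\,\|\Phi(z)-\Phi(x)\|^2.$$

*Let $\mu$ be the function of Lemma 2.2 for $h=u_z-u_x$. Then $a>0$, $b>0$ and*

$$\langle\ell,\Phi(z)-\Phi(x)-D(x)(z-x)\rangle\le\frac{\gamma K^3}2\int_0^Ta^{1-t/T}\,b^{t/T}\mu(t)\,dt. \tag{13}$$

**Proof.** Lemma 2.1 applies to $h$ and to $t\mapsto p(T-t)$. So $a$ and $b$ are positive, and

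$$\|p(t)\|\le K\|p(0)\|^{1-t/T}\|\ell\|^{t/T}.$$

Multiplying this by the square of (3) and using $E\ge0$, we get

$$\|p(t)\|\,\|h(t)\|^2\le K^3a^{1-t/T}b^{t/T}e^{-E(t)}.$$

The left-hand side of (13) equals

$$\langle p(T),h(T)\rangle-\langle p(0),h(0)\rangle=\int_0^T\langle p,\,g(u_z)-g(u_x)-G(u_x)h\rangle\,dt.$$

It remains to apply (A2). □

**Theorem 5.2.** *Let $W\subset H$ be convex. Assume that the Fréchet derivative of $g$ is bounded by $L$ and is Lipschitz continuous with constant $\gamma>0$ on $W$. Let $S\subset H$ be strongly convex with radius $r$, and let* (A3) *hold. Then $\Phi(S)$ is closed and weakly convex. With $m=r\gamma TK^3$ and $K$ given by* (2), *one has*

$$\mathcal R^-(\Phi(S))\ \ge\ \frac{r}{\sup\limits_{t>0}\,(m\Lambda(t)-t)}\ \ge\ \frac{rm}{e^m-1-m}. \tag{14}$$

**Proof.** Assumptions (A1) and (A2) hold with $G=g'$ and $\beta=0$, so that $\mu\le1$. For $R>0$ denote

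$$\kappa(R)=\sup_{t>0}\Big(\gamma TK^3\Lambda(t)-\frac tR\Big).$$

This number is finite by (7), and it is positive since $\Lambda(t)/t\to\infty$ as $t\to+0$. It is a convex function of $1/R$ and therefore depends continuously on $R$. The right-hand side of (13) does not exceed

$$\frac{\gamma TK^3}2\,b\,\Lambda\Big(\frac ab\Big)\le\frac a{2R}+\frac{\kappa(R)\,b}2.$$

Since $p(0)=D(x)^*\ell$, the mapping $\Phi$ satisfies the $(R,1/\kappa(R))$-condition for every $R>0$. We apply Theorem 4.3 with $R>r$ and let $R\to r$. This gives closedness and the first inequality in (14). The second one is (7). □

The next theorem admits less regular nonlinearities. It also allows the initial set to be strongly convex in a stronger norm than the one used for the image.

**Theorem 5.3.** *Let $s=0$ or $s\ge1$, and let $S$ be strongly convex with radius $r$ in $H_s$. Assume* (A1)–(A3) *with $\beta\in[0,1)$. Then $\Phi(S)$ is closed and weakly convex in $H$, with a radius $\varrho>0$ depending only on $r$, $T$, $L$, $\gamma$ and $\beta$.*

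**Proof.** We use the notation of Lemma 5.1. Let $\delta=2^{-k}$, $k\ge1$. For all $\theta\in[0,1]$ we have $a^{1-\theta}b^\theta\le a+b$. For $\theta\in[\delta,1]$ we have

$$a^{1-\theta}b^\theta\le\delta a+\delta^{-1/\delta}b.$$

Indeed, the left-hand side is at most $\delta a$ if $b\le\delta^{1/\delta}a$, and otherwise it is at most $\max\{a,b\}\le\delta^{-1/\delta}b$. Splitting the integral in (13) at $t=\delta T$ and applying Lemma 2.2, we bound the right-hand side of (13) by $C_1(\delta^{1-\beta}a+\delta^{-1/\delta}b)$, where $C_1=C_1(T,L,\gamma,\beta)$. Choose $\delta$ with $C_1\delta^{1-\beta}\le1/(4r)$ and put $C_2=C_1\delta^{-1/\delta}$. Then

$$\langle\ell,\Phi(z)-\Phi(x)-D(x)(z-x)\rangle\le\frac a{4r}+C_2b. \tag{15}$$

Regard $D(x)$ as an operator from $X=H_s$ to $H$. Then the numerator of the first term on the right of (9) is

$$a_s=\|(I+A)^{-s/2}p(0)\|\,\|z-x\|_s^2.$$

We claim that

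$$a\le a_s+K^{12}b. \tag{16}$$

For $s=0$ this is trivial. Let $s\ge1$, $\nu_1=\nu(z-x)$ and $\nu_2=\nu(p(0))$. We apply the left inequality in (4) to $h$ and the right one to $t\mapsto p(T-t)$, and obtain

$$a\le K^{12}e^{T(2\nu_1-\nu_2)}\,b.$$

This gives (16) if $\nu_2\ge2\nu_1$. Otherwise $1+\nu_2\le(1+\nu_1)^2$. The functions $(1+\lambda)^s$ and $(1+\lambda)^{-s}$ are convex for $\lambda\ge0$, so the Jensen inequality for the spectral measures yields

$$a_s\ge(1+\nu_2)^{-s/2}(1+\nu_1)^s\,a\ge a.$$

Thus (16) holds in both cases.

By (15) and (16), $\Phi$ satisfies the $(2r,\varrho)$-condition with $1/(2\varrho)=C_2+K^{12}/(4r)$. Theorem 4.3 completes the proof. □

**Corollary 5.4.** *Under the assumptions of Theorem 5.2 or Theorem 5.3, let $\varrho$ be the radius provided by that theorem, and let $\|y-\Phi(x^\dagger)\|<\varrho$ for some $x^\dagger\in S$. Then $\|y-\Phi(\cdot)\|$ has exactly one minimizer on $S$ (the quasi-solution). It has no other local minimizer with a value less than $\varrho$.*

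**Proof.** Apply Theorem 4.3(ii) and injectivity of $\Phi$. In the case of Theorem 5.2, take $R$ sufficiently close to $r$. □

**Remark 5.5.** Theorem 5.2 applies to the system $u_t=\Delta u+g(u)$ with any smooth function $g$ such that $g(0)=0$, provided that the solutions starting in $S$ remain in a ball of $H$ up to time $T$. One can take for $H$ the Sobolev space of order $\sigma>d/2$ on $\mathbb R^d$ or on a closed $d$-dimensional Riemannian manifold, with the norm $\|(I-\Delta)^{\sigma/2}\cdot\|_{L^2}$. One can also take the domain of the Dirichlet Laplacian in a smooth bounded region of dimension $d\le3$, with the graph norm. On these spaces the superposition operator has a Lipschitz derivative on every ball.

**Example 5.6.** Fix positive $r$, $\gamma$ and $T$. Let $a>0$ maximize $\gamma T\Lambda(a)-a/r$, and denote the maximum by $\kappa_0>0$. Choose $\lambda_1,\lambda_2\ge0$ with $e^{(2\lambda_1-\lambda_2)T}=a$. In $H=\mathbb R^2$ consider

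$$A=\operatorname{diag}(\lambda_1,\lambda_2),\qquad g(u)=\Big(0,\frac\gamma2u_1^2\Big),\qquad S_\varepsilon=B_r((0,-r))\cap B_\varepsilon(0).$$

Such small caps are also used in the examples of [13]. For small $\varepsilon$ the set $S_\varepsilon$ is strongly convex with radius $r$, and Theorem 5.2 applies with $W=B_{2\varepsilon}(0)$ and $L=2\gamma\varepsilon$. As $\varepsilon\to+0$ we have $K\to1$, so the middle expression in (14) tends to $1/\kappa_0$. On the other hand,

$$\Phi(x)=\Big(e^{-\lambda_1T}x_1,\ e^{-\lambda_2T}\Big(x_2+\frac\gamma2x_1^2\int_0^Ta^{-t/T}dt\Big)\Big).$$

Hence near the origin $\Phi(S_\varepsilon)$ is the region below a curve $y_2=\kappa_0y_1^2/2+o(y_1^2)$, and $\mathcal R^-(\Phi(S_\varepsilon))\le1/\kappa_0$.

Thus the first estimate in (14) is exact in the limit $L\to0$. The image is not convex, however small $r$ is. Moreover, $r\kappa_0\ge e^{r\gamma T/2}-2$, as one sees by substituting $e^{r\gamma T/2}$ for $a$. So the exponential dependence on $r$ in (14) cannot be avoided.

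**Example 5.7.** Let $H$ have an orthonormal basis $e_0,e_1,\dots$, and consider

$$Ae_j=je_j,\qquad g(u)=\Big(\sum_{j\ge1}u_j^2\Big)e_0,\qquad S=\{x\in B_1(0):\ x_0=0\}.$$

All assumptions of Theorem 5.2 hold with $W=B_{1+T}(0)$, except that $S$ is only closed, bounded and convex. With $c_j=(1-e^{-2jT})/(2j)$ we have

$$\Phi(x)=\Big(\sum_{j\ge1}c_jx_j^2\Big)e_0+\sum_{j\ge1}e^{-jT}x_je_j,\qquad x\in S.$$

Suppose that the closure of $\Phi(S)$ is weakly convex with radius $\varrho$. Applying Proposition 3.2 to $\Phi(\pm e_k)$ with large $k$, we find $x\in S$ such that $\|\Phi(x)-c_ke_0\|\le2e^{-2kT}/\varrho$. Then $|x_j|\le2e^{-kT/2}/\varrho$ for $j\le3k/2$, and therefore

$$c_k\le\sum_{j\ge1}c_jx_j^2+O(e^{-2kT})\le\frac1{3k}+O(ke^{-kT}).$$

This contradicts $2kc_k\to1$. So strong convexity in Theorem 5.2 cannot be replaced by convexity.

Here $\|\Phi''(0)[e_k,e_k]\|=2c_k$ and $\|\Phi'(0)e_k\|=e^{-kT}$. Hence this flow, to which Theorem 5.2 applies on every strongly convex set, violates the finite curvature condition.

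## 6. Images under reaction-diffusion flows in $L^2$

Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\Theta$ be a diagonal $q\times q$ matrix with positive diagonal entries. We call $g\colon\mathbb R^q\to\mathbb R^q$ *admissible* if $g(0)=0$ and $g'$ is bounded and Lipschitz continuous. The system

$$u_t=\Theta\Delta u+g(u) \tag{17}$$

has the form (1) with $H=L^2(\Omega,\mathbb R^q)$ and $A=-\Theta\Delta$. For admissible $g$ the mapping $\Phi$ is defined on all of $H$. The spaces $H_s$ are the Sobolev spaces. Frequencies carry the Lebesgue measure if $\Omega=\mathbb R^d$ and the counting measure on $\mathbb Z^d$ if $\Omega=\mathbb T^d$.

On $\mathbb T^2$ the next estimate is due to Bourgain, Burq and Zworski [3, Proposition 2.4], who extended an inequality of Zygmund [22]. On $\mathbb R^d$ it is a known estimate of Fourier restriction type. We include a short proof covering all the cases that we need.

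**Lemma 6.1.** *Let $\Omega=\mathbb R^d$ with $d\le3$ or $\Omega=\mathbb T^d$ with $d\le2$. Let $\lambda\in\mathbb R$ and $w\ge1$. If the Fourier transform of a scalar function $h\in L^2(\Omega)$ is supported in $\Sigma=\{\xi:\ \lambda\le|\xi|^2\le\lambda+w\}$, then $\|h\|_{L^4}\le Cw^{d/8}\|h\|$, where $C$ is an absolute constant.*

**Proof.** By the Plancherel identity, $\|h\|_{L^4}^4$ is a constant multiple of $\int|F(\zeta)|^2d\zeta$, where

$$F(\zeta)=\int\hat h(\xi+\zeta)\,\overline{\hat h(\xi)}\,d\xi.$$

Since $|F|\le\|\hat h\|^2$, the ball $|\zeta|\le\sqrt w$ contributes at most $Cw^{d/2}\|h\|^4$. For the other $\zeta$ we use the inequality

$$|F(\zeta)|^2\le\operatorname{mes}(\Sigma_\zeta)\int|\hat h(\xi+\zeta)|^2|\hat h(\xi)|^2d\xi,\qquad\Sigma_\zeta=\Sigma\cap(\Sigma-\zeta).$$

So it suffices to show that $\operatorname{mes}(\Sigma_\zeta)\le Cw^{d/2}$ for $|\zeta|>\sqrt w$.

For $\xi\in\Sigma_\zeta$ write $\xi+\zeta/2=\sigma\zeta/|\zeta|+\xi'$ with $\xi'\perp\zeta$. Then

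$$|\xi+\zeta|^2-|\xi|^2=2\sigma|\zeta|,\qquad\frac{|\xi+\zeta|^2+|\xi|^2}2=\sigma^2+|\xi'|^2+\frac{|\zeta|^2}4.$$

Hence $|\sigma|\le\sqrt w/2$, and $|\xi'|^2$ lies in a fixed interval of length $2w$. For $d\le2$ it follows that $\Sigma_\zeta$ is covered by two balls of radius $2\sqrt w$. For $d=3$ its volume is at most $2\pi w^{3/2}$. □

**Theorem 6.2.** *Let $\Omega=\mathbb R^d$ with $d\le3$ or $\Omega=\mathbb T^d$ with $d\le2$, and let $g$ be admissible. Let $S$ be strongly convex with radius $r$ in $H_s$, where $s=0$ or $s\ge1$. Then its image $\Phi(S)$ under the flow of* (17) *is closed and weakly convex in $L^2(\Omega,\mathbb R^q)$, with a radius depending only on $r$, $T$, $\Theta$ and the Lipschitz constants of $g$ and $g'$.*

**Proof.** Take $W=H$, and let $G(u)$ be multiplication by the matrix $g'(u)$. Then (A3) holds. So does (A1), the continuity being a consequence of dominated convergence along subsequences converging almost everywhere. By the Taylor formula,

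$$\|g(u+h)-g(u)-G(u)h\|\le C\|h\|_{L^4}^2.$$

Let $h\in H_2$, $h\ne0$ and $w=1+V(h)$. For $j\in\mathbb Z$ let $h_j$ be the spectral projection of $h$, with respect to $A$, on the interval $[\nu(h)+jw,\ \nu(h)+(j+1)w)$. Then

$$\sum_j(1+j^2)\|h_j\|^2\le C\Big(\|h\|^2+\frac{\|Ah-\nu(h)h\|^2}{w^2}\Big)\le2C\|h\|^2.$$

We apply Lemma 6.1 to each of the $q$ components of $h_j$, and then the Cauchy–Schwarz inequality. With constants depending on $\Theta$, this gives

$$\|h\|_{L^4}\le Cw^{d/8}\sum_j\|h_j\|\le C'(1+V(h))^{d/8}\|h\|.$$

Thus (A2) holds with $\beta=d/4<1$, and Theorem 5.3 applies. □

**Remark 6.3.** If $s\ge1$ and $s>d/2$, then $S$ is bounded in $L^\infty$. In this case Theorem 6.2 holds for any smooth $g$ with $g(0)=0$ for which the solutions starting in $S$ are uniformly bounded on $[0,T]$, since $g$ can be changed outside their range. By the maximum principle, this covers the Allen–Cahn equation $u_t=\Delta u+u-u^3$.

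Let us show that the restriction $d\le3$ is necessary. From now on $q=1$, $A=-\Delta$, and $g$ is admissible and twice differentiable at zero. We call a function in $L^2(\Omega)$ *band-limited* if its Fourier transform has bounded support. Denote $\omega=g'(0)$, and for band-limited $n$ and $h$ put

$$\mathcal I(n,h)=\int_0^Te^{\omega t}\big\langle e^{tA}n,\,(e^{-tA}h)^2\big\rangle\,dt,\qquad\mathcal Q(n,h)=e^{\omega T}\|e^{TA}n\|\,\|e^{-TA}h\|^2.$$

**Lemma 6.4.** *Let $S\subset H$ be strongly convex with $0\in S$, and let the closure of $\Phi(S)$ be weakly convex with radius $\varrho$. Let $n\in N(0,S)\setminus\{0\}$ and $h$ be band-limited and orthogonal. Assume that $w\in H$ and that $\tau h-\tau^2w\in S$ for all small $\tau>0$. Then*

$$g''(0)\,\mathcal I(n,h)\le2\langle n,w\rangle+\frac{\mathcal Q(n,h)}\varrho.$$

**Proof.** Let $g_1(v)=g(v)-\omega v$. Then $g_1(0)=0$ and

$$|g_1(v)-g_1(v')|\le C(|v|+|v'|)\,|v-v'|\qquad\forall v,v'\in\mathbb R. \tag{18}$$

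The function $p(t)=e^{-\omega t}e^{tA}n$ solves (12) for $x=0$ and $\ell=p(T)$, and it is bounded on $[0,T]\times\Omega$. As in Lemma 5.1,

$$\langle\ell,\Phi(x)\rangle=\langle n,x\rangle+\int_0^T\langle p,g_1(u_x)\rangle\,dt. \tag{19}$$

By (18) the integral is at most $C\int_0^T\|u_x\|^2dt$. By (3) and (7), for every $\varepsilon>0$ this is at most $\varepsilon\|x\|^2+C_\varepsilon\|\Phi(x)\|^2$. Choosing $\varepsilon$ small and using Proposition 3.1, we get $\langle\ell,y\rangle\le C_\varepsilon\|y\|^2$ on the closure of $\Phi(S)$. So $\ell$ is a Fréchet normal to this closure at $\Phi(0)=0$, and (8) gives

$$\langle\ell,\Phi(x)\rangle\le\frac{\|\ell\|}{2\varrho}\|\Phi(x)\|^2\qquad\forall x\in S. \tag{20}$$

Take $x=\tau h-\tau^2w$, and let $v(t)=e^{\omega t}e^{-tA}h$. The function $\tau v$ solves the equation up to the term $g_1(\tau v)$, which is $O(\tau^2)$ in $L^2$. By the Gronwall inequality, $u_x=\tau v+O(\tau^2)$ in $C([0,T],H)$. Hence, by (18) and dominated convergence, $\tau^{-2}g_1(u_x)\to g''(0)v^2/2$ in $L^1([0,T]\times\Omega)$. It remains to substitute (19) into (20), divide by $\tau^2/2$ and let $\tau\to+0$. □

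**Theorem 6.5.** *Let $\Omega=\mathbb R^d$ or $\Omega=\mathbb T^d$, and consider the scalar equation $u_t=\Delta u+g(u)$. Assume that $g$ is admissible and that $g''(0)$ exists and is not zero.*

(i) *If $d\ge4$, there is a strongly convex set $S\subset L^2(\Omega)$ such that the closure of $\Phi(S)$ is not weakly convex with any radius.*

(ii) *If $d\ge5$, such a set $S$ can be chosen to be a ball of any prescribed radius.*

**Proof.** Replacing $u$ by $-u$ if necessary, we assume that $g''(0)>0$. For $k\ge0$ put $\lambda_k=10^k$. Let $p_k$ and $h_k$ be the functions of unit norm whose Fourier transforms are positive multiples of the indicators of

$$\{\lambda_k\le|\xi|\le2\lambda_k\}\qquad\text{and}\qquad\{3\lambda_k\le|\xi|\le4\lambda_k\},$$

respectively. All these functions are real and mutually orthogonal. Since their Fourier transforms are nonnegative, $\mathcal I(p_j,h_k)\ge0$ for all $j$ and $k$.

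For large $k$ the nonzero values of $\hat p_k$ and $\hat h_k$ are of order $\lambda_k^{-d/2}$. The set of pairs $\xi,\xi'\in\operatorname{supp}\hat h_k$ with $\xi+\xi'\in\operatorname{supp}\hat p_k$ has measure of order $\lambda_k^{2d}$. Integrating over $0\le t\le\lambda_k^{-2}$ only, we find $c_0>0$ such that

$$\mathcal I(p_k,h_k)\ge c_0\,\lambda_k^{d/2-2}\qquad\text{for large }k. \tag{21}$$

If $n_0$ is band-limited, $\|n_0\|=1$ and $0<\varepsilon\le1$, then for large $k$

$$\mathcal Q(n_0+\varepsilon p_k,h_k)\le2e^{\omega T}e^{4T\lambda_k^2}e^{-18T\lambda_k^2}\longrightarrow0. \tag{22}$$

(i): Fix $r>2/(c_0g''(0))$. Put $n_k=p_0+p_k$ and

$$S=\bigcap_{k\ge1}B_r\Big(-\frac{r\,n_k}{\sqrt2}\Big)=\big\{x:\ \|x\|^2+\sqrt2\,r\langle n_k,x\rangle\le0\quad\forall k\ge1\big\}.$$

Then $0\in S$, $n_k\in N(0,S)$, and $\tau h_k-\tau^2p_0/r\in S$ for small $\tau$. Suppose that the closure of $\Phi(S)$ is weakly convex. Lemma 6.4, (21) and (22) give

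$$g''(0)\,c_0\,\lambda_k^{d/2-2}\le\frac2r+o(1),\qquad k\to\infty.$$

For $d\ge4$ this contradicts the choice of $r$.

(ii): Fix $r>0$. For $j\ge1$ let $F_j$ be the set of unit vectors $n\in H$ such that the closure of $\Phi(B_r(-rn))$ is weakly convex with radius $1/j$. Since $\Phi$ is Lipschitz continuous, this closure depends continuously on $n$ in the Hausdorff metric. So $F_j$ is closed by Proposition 3.2. By the Baire theorem, it suffices to show that each $F_j$ has empty interior in the unit sphere.

Assume the contrary. Band-limited functions are dense. Hence there are a band-limited unit vector $n_0$ and $\varepsilon\in(0,1)$ such that the vectors $n_k=n_0+\varepsilon p_k$ satisfy $n_k/\|n_k\|\in F_j$ for all $k\ge1$. For large $k$ the function $h_k$ is orthogonal to $n_k$. So Lemma 6.4 applies to the ball $B_r(-rn_k/\|n_k\|)$ with $w=n_k/(r\|n_k\|)$, and it gives

$$g''(0)\big(\mathcal I(n_0,h_k)+\varepsilon\,\mathcal I(p_k,h_k)\big)\le\frac4r+j\,\mathcal Q(n_k,h_k).$$

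The numbers $\mathcal I(n_0,h_k)$ are bounded, because $e^{tA}n_0$ is bounded on $[0,T]\times\Omega$. In view of (22), the numbers $\mathcal I(p_k,h_k)$ are then bounded from above. For $d\ge5$ this contradicts (21). □
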